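# A SHORT PROOF OF A CORRECTED VISCOSITY THEOREM FOR FIXED POINT PROBLEMS AND VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the strong convergence theorem of Patel and Shukla for a general split variational inclusion and finitely many demimetric mappings with demiclosed residuals in Hilbert spaces. The published statement omits a condition on the resolvent, step size and relaxation parameters, and examples show that it fails without one. We prove the theorem under a condition weaker than the bounds tacitly used in the original proof. The argument rests on one inequality for the steps that make too little progress towards the limit. It needs no preliminary proof that the iterates are bounded and no convergence lemma for real sequences.

*Key words and phrases:* Split variational inclusion problem; Viscosity approximation; Demimetric mapping.

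2020 *Mathematics Subject Classification.* Primary 47J25; 47H05, 47H09.

## 1. INTRODUCTION

The proximal point method, analysed by Rockafellar [12] in 1976, approximates a zero of a maximal monotone mapping $\chi$ by iterating its resolvents $J_\beta^\chi=(I+\beta\chi)^{-1}$. In 2012, Byrne *et al.* [4] used resolvents to solve inclusions posed in two real Hilbert spaces $\Sigma_1,\Sigma_2$ and linked by a bounded linear mapping $\Upsilon:\Sigma_1\to\Sigma_2$. Kazmi and Rizvi [6] added a nonexpansive fixed point constraint and applied the viscosity method of Moudafi [9]. In 2023, Pan and Wang [10] gave an inertial method for the general split variational inclusion problem, which asks for $\zeta\in\Sigma_1$ with

$$\zeta\in\bigcap_{i=1}^N\chi_i^{-1}(0)\quad\text{and}\quad\Upsilon\zeta\in\bigcap_{i=1}^N\Xi_i^{-1}(0).\tag{1.1}$$

Here $\chi_i$ and $\Xi_i$ are maximal monotone on $\Sigma_1$ and $\Sigma_2$, respectively. In 2024, following Mehra *et al.* [8], Patel and Shukla [11, Theorem 3.1] allowed the fixed point constraints to come from the following class, due to Takahashi [15].

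**Definition 1.1.** Let $\xi<1$. A mapping $\Lambda:\Sigma_1\to\Sigma_1$ with nonempty fixed point set $\operatorname{Fix}(\Lambda)$ is *$\xi$-demimetric* if

$$2\langle x-p,x-\Lambda x\rangle\ge(1-\xi)\|x-\Lambda x\|^2\tag{1.2}$$

for all $x\in\Sigma_1$ and $p\in\operatorname{Fix}(\Lambda)$.

The proof in [11] bounds the iterates by induction and derives several recursions for their squared distance to the limit. It then treats two cases, using the lemmas of Xu [16] and Maingé [7]. Saejung and Yotkaew [13] packaged such case analyses in a single lemma, and Aoyama and Kohsaka [1] gave an abstract viscosity theorem for sequences of quasinonexpansive mappings. The shortest complete argument known to us is the one Sulaver [14, Lemmas 2.1 and 2.2, Theorem 4.1] gave in 2026 for a related split iteration without inertia. It avoids the two cases, but retains the boundedness induction, the squared recursion and a scalar lemma that solves this recursion.

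In this paper we remove these three stages. If $d_n$ is the distance from the $n$th iterate to the intended limit and $\alpha_n$ is the viscosity weight, we show directly that for each $R>0$ there is $\kappa>0$ with

$$d_{n+1}\le\max\{R,\ d_n-\kappa\alpha_n\}\quad\text{for all large }n.$$

Convergence is then immediate from $\sum\alpha_n=\infty$. If infinitely many steps violated this estimate, the single inequality (3.5) would make them bounded, force their residuals to vanish, and contradict the variational characterization of the limit. Since (3.5) involves unsquared distances, inertia costs only a triangle inequality.

The descent estimate (3.3) and the identification of weak limits are standard. Examining the steps that fail to decrease goes back to [7, 13], and descent above a fixed level is a familiar device for scalar recursions; see [5] and [2, Lemma 3.1]. Our contribution is to choose the exceptional steps so that one inequality does all the remaining work.

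The statement in [11] needs a correction: its conditions (i)–(iii) do not imply its conclusion (Example 3.1). We therefore add condition (iv) below, a ratio condition modelled on [14, (4.4)]. It holds whenever the parameters obey the bounds on which the proof in [11] implicitly relies (Remark 3.1).

## 2. PRELIMINARIES

Let $\Sigma$ be a real Hilbert space, and write $\rightharpoonup$ for weak convergence. Besides Banach's contraction principle, we use three textbook facts [3]. Every bounded sequence in $\Sigma$ has a weakly convergent subsequence. The resolvents of a maximal monotone mapping are single valued and defined everywhere. The metric projection $P_{\mathcal E}$ onto a nonempty closed convex set $\mathcal E$ is nonexpansive and satisfies $\langle x-P_{\mathcal E}x,z-P_{\mathcal E}x\rangle\le0$ for all $x\in\Sigma$, $z\in\mathcal E$.

The next two lemmas are well-known consequences of the definitions.

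**Lemma 2.1.** *Let $\chi:\Sigma\to2^\Sigma$ be maximal monotone.*

(i) *The set $\chi^{-1}(0)$ is closed and convex.*

(ii) *If $v_n\in\chi(x_n)$, $x_n\rightharpoonup z$ and $v_n\to0$, then $0\in\chi(z)$.*

(iii) *If $\beta>0$ and $r=x-J_\beta^\chi x$, then $r/\beta\in\chi(x-r)$, and $\langle x-p,r\rangle\ge\|r\|^2$ for all $p\in\chi^{-1}(0)$.*

*Proof.* By maximal monotonicity, $0\in\chi(z)$ if and only if $\langle x-z,v\rangle\ge0$ whenever $v\in\chi(x)$. This gives (i), and it gives (ii) on passing to the limit in $\langle x-x_n,v-v_n\rangle\ge0$. The inclusion in (iii) is the definition of the resolvent, and monotonicity then yields $\langle x-r-p,r\rangle\ge0$. ∎

**Lemma 2.2.** *The fixed point set of a $\xi$-demimetric mapping is closed and convex.*

*Proof.* A point $p$ is fixed if and only if (1.2) holds for every $x$; for the "if" part take $x=p$. For each $x$, (1.2) is a closed convex condition on $p$. ∎

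## 3. MAIN RESULT

Let $\Theta$ be the solution set of (1.1).

**Theorem 3.1.** *Let $\Sigma_1,\Sigma_2$ be real Hilbert spaces, $\Upsilon:\Sigma_1\to\Sigma_2$ bounded and linear, and $F:\Sigma_1\to\Sigma_1$ a contraction with coefficient $\rho\in(0,1)$. For $i=1,\dots,N$, let $\chi_i:\Sigma_1\to2^{\Sigma_1}$ and $\Xi_i:\Sigma_2\to2^{\Sigma_2}$ be maximal monotone. Let $\Lambda_i:\Sigma_1\to\Sigma_1$ be $\xi$-demimetric with $I-\Lambda_i$ demiclosed at zero, that is, $x_n\rightharpoonup z$ and $x_n-\Lambda_ix_n\to0$ imply $\Lambda_iz=z$. Assume that*

$$\Omega=\Theta\cap\bigcap_{i=1}^N\operatorname{Fix}(\Lambda_i)\ne\emptyset.$$

*Starting from $\zeta_0,\zeta_1\in\Sigma_1$, define for $n\ge1$*

$$\begin{cases}\eta_n=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1}),\\[2pt] \varpi_n=\sum_{i=1}^N\gamma_{i,n}J^{\chi_i}_{\beta_{i,n}}\big[\eta_n-\lambda_{i,n}\Upsilon^*(I-J^{\Xi_i}_{\beta_{i,n}})\Upsilon\eta_n\big],\\[2pt] \vartheta_n=\delta_n\varpi_n+\frac{1-\delta_n}{N}\sum_{i=1}^N\big[(1-q_n)\varpi_n+q_n\Lambda_i\varpi_n\big],\\[2pt] \zeta_{n+1}=\alpha_nF(\zeta_n)+(1-\alpha_n)\vartheta_n.\end{cases}\tag{3.1}$$

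*Put $t_n=(1-\delta_n)q_n$, $\nu_n=t_n(1-\xi-t_n)$ and $\mu_{i,n}=\lambda_{i,n}(2-\lambda_{i,n}\|\Upsilon\|^2)$, and suppose that:*

(i) *$\theta_n=\min\{\theta,\varepsilon_n/\|\zeta_n-\zeta_{n-1}\|\}$ if $\zeta_n\ne\zeta_{n-1}$ and $\theta_n=\theta$ otherwise, where $\theta>0$ and $0<\varepsilon_n=o(\alpha_n)$;*

(ii) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\delta_n\in[a,b]\subset(0,1)$;*

(iii) *$\sum_{i=1}^N\gamma_{i,n}=1$, $\gamma_{i,n}\ge c>0$, $\beta_{i,n}>0$ and $\lambda_{i,n}\in(0,2/\|\Upsilon\|^2)$;*

(iv) *$0<t_n<1-\xi$ and $\alpha_n=o\big(\min\{\nu_n,\ \mu_{i,n},\ \beta_{i,n}^2,\ \mu_{i,n}\beta_{i,n}^2\}\big)$ for each $i$.*

*Then $\{\zeta_n\}$ converges strongly to the unique point $p$ with $p=P_\Omega F(p)$.*

*Proof.* By Lemmas 2.1(i) and 2.2, $\Omega$ is closed and convex. Hence the contraction $P_\Omega F$ has a unique fixed point $p$, and $u=F(p)-p$ satisfies

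$$\langle u,z-p\rangle\le0\quad\text{for all }z\in\Omega.\tag{3.2}$$

Write

$$\begin{aligned}r_{i,n}&=(I-J^{\Xi_i}_{\beta_{i,n}})\Upsilon\eta_n,&\qquad y_{i,n}&=\eta_n-\lambda_{i,n}\Upsilon^*r_{i,n},\\ s_{i,n}&=(I-J^{\chi_i}_{\beta_{i,n}})y_{i,n},& h_{i,n}&=(I-\Lambda_i)\varpi_n,\end{aligned}$$

so that $\varpi_n=\sum_i\gamma_{i,n}(y_{i,n}-s_{i,n})$ and $\vartheta_n=\frac1N\sum_i(\varpi_n-t_nh_{i,n})$. Expanding the squares, and estimating the cross terms by Lemma 2.1(iii) and (1.2), we obtain

$$\begin{aligned}\|y_{i,n}-p\|^2&\le\|\eta_n-p\|^2-\mu_{i,n}\|r_{i,n}\|^2,\\ \|y_{i,n}-s_{i,n}-p\|^2&\le\|y_{i,n}-p\|^2-\|s_{i,n}\|^2,\\ \|\varpi_n-t_nh_{i,n}-p\|^2&\le\|\varpi_n-p\|^2-\nu_n\|h_{i,n}\|^2.\end{aligned}$$

By convexity of $\|\cdot\|^2$,

$$\sum_{i=1}^N\Big(c\mu_{i,n}\|r_{i,n}\|^2+c\|s_{i,n}\|^2+\frac{\nu_n}{N}\|h_{i,n}\|^2\Big)\le\|\eta_n-p\|^2-\|\vartheta_n-p\|^2.\tag{3.3}$$

In particular, $g_n=\|\eta_n-p\|-\|\vartheta_n-p\|$ is nonnegative. With $d_n=\|\zeta_n-p\|$, condition (i) gives $\|\eta_n-p\|\le d_n+\varepsilon_n$.

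Now fix $R>0$ and put $\kappa=(1-\rho)R/2$. We claim that

$$d_{n+1}\le\max\{R,\ d_n-\kappa\alpha_n\}\quad\text{for all large }n.\tag{3.4}$$

The claim proves the theorem. Indeed, since $\sum\alpha_n=\infty$, it forces $d_n$ eventually to enter $[0,R]$ and remain there, and $R$ is arbitrary.

Suppose that (3.4) is false. Then $d_{n+1}>R$ and $d_n<d_{n+1}+\kappa\alpha_n$ for all $n$ in an infinite set $K$. From now on, $n$ runs through $K$. Take the inner product of

$$\zeta_{n+1}-p=\alpha_nu+\alpha_n\big(F(\zeta_n)-F(p)\big)+(1-\alpha_n)(\vartheta_n-p)$$

with the unit vector $e_n=(\zeta_{n+1}-p)/d_{n+1}$. This gives

$$\begin{aligned}d_{n+1}&\le\alpha_n\langle u,e_n\rangle+\alpha_n\rho d_n+(1-\alpha_n)(d_n+\varepsilon_n-g_n)\\ &\le\alpha_n\langle u,e_n\rangle+\big(1-(1-\rho)\alpha_n\big)d_{n+1}+\kappa\alpha_n+\varepsilon_n-(1-\alpha_n)g_n,\end{aligned}$$

that is,

$$(1-\rho)d_{n+1}+(1-\alpha_n)\frac{g_n}{\alpha_n}\le\langle u,e_n\rangle+\kappa+\frac{\varepsilon_n}{\alpha_n}.\tag{3.5}$$

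The right side of (3.5) is bounded, so $d_{n+1}=O(1)$ and $g_n=O(\alpha_n)$. As $d_n<d_{n+1}+\kappa$, the vectors $\zeta_n$, $F(\zeta_n)$, $\eta_n$ and $\vartheta_n$ are bounded along $K$. The right side of (3.3) is therefore at most $2\|\eta_n-p\|g_n=O(\alpha_n)$. By (iv) and $\alpha_n\to0$,

$$r_{i,n}\to0,\quad\frac{r_{i,n}}{\beta_{i,n}}\to0,\quad s_{i,n}\to0,\quad\frac{s_{i,n}}{\beta_{i,n}}\to0,\quad h_{i,n}\to0.$$

Shrink $K$ so that $\eta_n\rightharpoonup z$. Since $\lambda_{i,n}\|\Upsilon\|$ and $t_n$ are bounded, each of $y_{i,n}$, $\varpi_n$, $\vartheta_n$, $\zeta_{n+1}$ differs from $\eta_n$ by a vector tending to zero, and so also converges weakly to $z$. Lemma 2.1(ii), applied to

$$\frac{s_{i,n}}{\beta_{i,n}}\in\chi_i(y_{i,n}-s_{i,n})\quad\text{and}\quad\frac{r_{i,n}}{\beta_{i,n}}\in\Xi_i(\Upsilon\eta_n-r_{i,n}),$$

gives $z\in\Theta$, and demiclosedness gives $\Lambda_iz=z$. Thus $z\in\Omega$.

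Finally, $(1-\rho)d_{n+1}>2\kappa$, so (3.5) shows that $\langle u,e_n\rangle\ge\kappa/2$ for large $n\in K$. Consequently

$$\langle u,z-p\rangle=\lim_{n\in K}d_{n+1}\langle u,e_n\rangle\ge\frac{R\kappa}{2}>0,$$

which contradicts (3.2). ∎

**Remark 3.1.** The algorithm, conditions (i)–(iii) and the conclusion are those of [11, Theorem 3.1], with evident misprints corrected: $\Upsilon$ maps into $\Sigma_2$, the index $i$ runs up to $N$, and the weights $\gamma_{i,n}$ sum to one over $i$. The upper bound on these weights in [11] is not needed.

The proof in [11] also relies on the unstated bounds

$$0<\inf_nq_n,\qquad q_n\le1-\xi,\qquad\inf_n\mu_{i,n}>0,\qquad\inf_n\beta_{i,n}>0.\tag{3.6}$$

The second enters in formula (3.4) of that paper, the third in its formula (3.15), and the other two when weak limits are identified. Under (3.6) we have

$$(1-b)\inf_kq_k\le t_n\le(1-a)(1-\xi).$$

The minimum in (iv) is then bounded away from zero, and (iv) follows from $\alpha_n\to0$. So Theorem 3.1 covers every choice of parameters satisfying (i)–(iii) and (3.6). It also allows $q_n$, $\lambda_{i,n}$ and $\beta_{i,n}$ to tend to zero sufficiently slowly.

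**Example 3.1.** None of the four bounds in (3.6) can simply be dropped; in particular, (i)–(iii) alone are insufficient. The first three rows below are variants of [14, Example 5.3 and Proposition 5.5].

Take $\Sigma_1=\Sigma_2=\mathbb R$, $\Upsilon=I$, $F\equiv1$, $N=2$, $\gamma_{i,n}=\delta_n=\frac12$, $\xi=\frac34$ and $\varepsilon_n=\alpha_n^2$. Let $\alpha_n=(n+1)^{-1}$ for even $n$ and $\alpha_n=(n+1)^{-2}$ for odd $n$. Start from $\chi_i=\Xi_i=0$, $\Lambda_i=I$, $\beta_{i,n}=\lambda_{i,n}=1$, $q_n=\frac14$, and make the changes in one row of the table. Then $\vartheta_n=m_n\eta_n$.

| Mappings | Parameters | $m_n$ |
|---|---|---|
| $\chi_i=I$ | $\beta_{i,n}=\alpha_n$ | $1/(1+\alpha_n)$ |
| $\Xi_i=I$ | $\lambda_{i,n}=\alpha_n$ | $1-\alpha_n/2$ |
| $\Lambda_i=-7I$ | $q_n=\alpha_n/4$ | $1-\alpha_n$ |
| $\Lambda_i=-7I$ | $q_n=1/2$ | $-1$ |

The mapping $-7I$ is $\frac34$-demimetric. In each row, all hypotheses other than (iv) hold, exactly one bound in (3.6) fails, $\Omega=\{0\}$, and $m_n=\sigma+O(\alpha_n)$ with $\sigma\in\{1,-1\}$. If $\zeta_n\to0$, then (3.1) gives $\zeta_{n+1}=\sigma\zeta_n+\alpha_n+o(\alpha_n)$, whence

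$$\sigma^n\zeta_{n+1}-\sigma^{n-1}\zeta_n=\sigma^n\alpha_n(1+o(1)).$$

The left side has bounded partial sums, while those of the right side tend to $+\infty$. Hence $\zeta_n\not\to0$.

**Remark 3.2.** In [11], demimetric mappings are defined with respect to an $M$-norm, but the property is applied in the norm of $\Sigma_1$, as in Definition 1.1. An unrelated norm cannot be allowed. On $\mathbb R^2$, take $\Upsilon=I$, $\chi_i=\Xi_i=0$, $F\equiv(0,1)$ and $\Lambda_i(x_1,x_2)=(x_1+x_2,0)$. This mapping is $(-1)$-demimetric for $\|x\|_M^2=(x_1+x_2)^2+x_2^2$, and the Euclidean projection gives $p=0$. However, $\ell(x)=x_1+x_2$ satisfies $\ell(\zeta_{n+1})=\alpha_n+(1-\alpha_n)\ell(\eta_n)$, which rules out $\zeta_n\to0$ as in Example 3.1 with $\sigma=1$.
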